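\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\1{\mathbf{1}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\be{\beta}
\def\ep{\epsilon}
\def\de{\delta}
\def\ga{\gamma}
\def\la{\lambda}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Corruption and botnet defense with fast execution: the $\sqrt N$ threshold for the mean field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-field game of corruption and botnet defense is usually analyzed by sending to infinity first the number of players $N$ and then the rate $\la$ at which decisions are executed. We let both grow together, assuming that players also switch strategies by error at a fixed positive rate. For symmetric policies based on one's own state and the history of the occupation numbers, the mean field limit is valid for all values of the parameters if and only if $\la=o(\sqrt N)$. Below this threshold all limit points of approximate Nash equilibria are solutions, possibly random and relaxed, of the limiting game. For $\la/\sqrt N\to\infty$ approximate equilibria obey a folk theorem. For an open set of six-state games and $\la\ge C\sqrt N$ we construct exact subgame perfect equilibria with less than $1\%$ of infected players on discounted average, while the unique mean field solution has more than $99\%$.
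\end{abstract}

\section{Introduction}

The mean-field games (MFG) of corruption and of botnet defense proposed in \cite{KM17} and \cite{KB} were merged by Kolokoltsov and Malafeyev \cite{KM} into one model with $2d$ states. They calculated its stationary solutions for a large rate $\la$ of execution of individual decisions, and gave conditions under which such a solution is a turnpike. In \cite{KM}, as in \cite{KB} and \cite{KK}, the limit $\la\to\infty$ is taken after the limit $N\to\infty$. The connection with a finite population rests on the fact that an MFG solution yields an approximate Nash equilibrium. To use the turnpike as a prediction one needs the converse: that the equilibria of $N$ fast players have to follow it. We show that this depends on the ratio $\la/\sqrt N$.

We add one ingredient to the model. Players also switch strategies by error, at a fixed rate $\eta>0$. This rate disappears from the limiting game, but without it any deviation to an unused strategy would be seen at once. A profile is called anonymous if all players apply the same rule to their own current state and the history of the occupation numbers. This includes all symmetric Markov profiles. With $N,\la\to\infty$, our results for anonymous profiles are as follows.

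\begin{itemize}
\item If $\la=o(\sqrt N)$, every limit point of approximate equilibria is a solution, possibly random and relaxed, of the MFG with instantaneous execution (Theorem \ref{thbelow}). No monotonicity, uniqueness or smallness is assumed.
\item If $\la/\sqrt N\to\infty$, every deterministic evolution that the players always prefer to some fixed stationary punishment is a limit of approximate equilibria. For pure evolutions this condition is also necessary when one strategy is the least protective in all respects (Theorem \ref{thfolk}).
\item For an open set of games with $d=3$ and a unique MFG solution, the limit fails already for $\la\ge C\sqrt N$, and it fails for exact subgame perfect equilibria (Theorem \ref{thexact}).
\end{itemize}

Thus $\la=o(\sqrt N)$ is necessary and sufficient for the mean field limit to hold for all parameters (Corollary \ref{coriff}). As a complement, we show that if players are observed individually, the threshold for approximate equilibria and deterministic pure limits drops to $\log N$ (Theorem \ref{thnames}).

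The exponent has a simple origin. A player who ignores a convention for a unit of time withholds about $\la$ returns to the agreed strategy, while the number of errors made by the others fluctuates by about $\sqrt N$. So fast execution makes one player visible in aggregate data, although his direct effect on anybody's cost is $O(1/N)$. For computer owners this means that filtering of outgoing traffic, which never benefits the owner directly, can be sustained without a principal and without identifying anyone. The same applies to costly restraint among bureaucrats.

In Section \ref{secmodel} we describe the finite game and its limit. Section \ref{seclimit} collects the required facts on the limiting problem. Section \ref{secHJB} contains the two main tools, an energy estimate for the $N$-player HJB equation and a construction of its exact solutions. The theorems are proved in Section \ref{secmain}.

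Let us finish with some notes on earlier work.

Mean-field games go back to \cite{LL} and \cite{HMC}. Convergence of Markov equilibria in finite state games with fixed coefficients was proved in \cite{GMS}, \cite{BC}, \cite{CP} under short horizon, monotonicity or regularity assumptions. Lacker \cite{La} showed, for bounded drifts and fixed non-degenerate noise, that all limits of closed-loop equilibria are random (weak) MFG solutions. Our notion of solution is modeled on his, and Theorem \ref{thnames}(i) uses his idea of averaging changes of measure over the deviating player. Non-convergence was shown in \cite{DGG} for a prisoner's dilemma without errors, where deviations are seen perfectly, and in \cite{CR} for undiscounted payoffs. These papers do not consider rates growing with $N$.

For repeated games, the principle that noise makes small players negligible appears in \cite{Gr}, \cite{FLP}, \cite{PRU}. The closest work is that of Sugaya and Wolitzky \cite{SW1}, \cite{SW2}, who relate cooperation to the ratio of the discount rate to the information per player in an exogenous monitoring structure. Our energy estimate is akin to their variance decomposition, and a logarithmic population scale occurs in their folk theorem. In our game the discount is fixed, the signal is the controlled state itself, and its precision depends on the equilibrium.

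Statistical trigger policies go back to Radner \cite{Ra}. Our exact construction uses the promised values of \cite{APS} and the tangential transfers of \cite{FLM} and \cite{Sa}. Since players are anonymous, these transfers have to be made between the infected and the susceptible, two groups whose membership keeps changing.

\section{The model}
\label{secmodel}

Each of $N$ players is in one of the states $z=jh$. Here $j\in\{1,\dots,d\}$ is the {\it strategy} (a defense system, or a type of corrupt behavior) and $h\in\{S,I\}$ is the {\it level} (susceptible or infected, senior or initial). The level other than $h$ is denoted by $h'$. Let $n_z$ be the number of players in $z$ and $x=n/N$.

The control of a player is a probability vector $u=(u_1,\dots,u_d)$. His transitions and their rates are
\begin{equation}
\label{eqrates}
\begin{aligned}
& jh\to kh: \ \eta+\la u_k \quad (k\ne j), \\
& jI\to jS:\ q^j_+, \qquad jS\to jI:\ q^j_-+\sum_i\be_{ij}x_{iI}.
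\end{aligned}
\end{equation}
Transitions of the first kind are called {\it switches}. A player with the trajectory $X_t$ minimizes $\E\int_0^\infty e^{-\de t}w(X_t)\,dt$, where $w(jh)=w^j_h$. The {\it parameters} of a game are
\[
q^j_\pm>0,\quad \be_{ij}\ge0,\quad w^j_I>w^j_S,\quad \de>0,\quad \eta>0 .
\]
They are kept fixed, while $\la=\la_N\to\infty$. The initial states are deterministic, and the share of the infected $y^N=\sum_jx_{jI}$ satisfies $y^N(0)\to y^0$.

A {\it policy} is a control that is predictable with respect to the history of all players. A profile of policies is an {\it $\ep$-equilibrium} if no player can lower his cost by more than $\ep$ by using any other policy. It is a {\it perfect equilibrium} if this holds with $\ep=0$ after every history. A profile is {\it anonymous} if the control of each player is the same function of time, his current state and the past of $n$.

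Let us turn to the game with instantaneous execution. Let $a=(a_I,a_S)$ range over the $d^2$ controls $[i(I),k(S)]$ of \cite{KM}: use the strategy $a_h$ when at level $h$. We write $\hat u^1=(1,1)$. Set
\begin{equation}
\label{eqFH}
\begin{aligned}
& F(a,y)=(1-y)(q_-^{a_S}+\be_{a_Ia_S}y)-yq_+^{a_I},\\
& H^j_I(a,y,\ga)=w^j_I-q^j_+\ga,\qquad H^j_S(a,y,\ga)=w^j_S+(q^j_-+\be_{a_Ij}y)\ga,\\
& H_h(a,y,\ga)=H_h^{a_h}(a,y,\ga).
\end{aligned}
\end{equation}
We extend these functions linearly from controls $a$ to probability distributions $\pi$ on controls.

A {\it flow} is a measurable family $\pi=(\pi_t)_{t\ge0}$ of such distributions. It is {\it pure} if almost every $\pi_t$ is a unit mass at some $a(t)$. It is a {\it step flow} if moreover $a(t)$ changes finitely many times. With the weak topology of $L^2(e^{-t}dt)$, flows form a compact metrizable space, in which step flows are dense.

A flow determines the share of the infected $y$ and the costs $g=(g_S,g_I)$ as the bounded solution of
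\begin{equation}
\label{eqlimit}
\dot y=F(\pi_t,y),\quad y(0)=y^0,\qquad \dot g_h+H_h(\pi_t,y,g_I-g_S)=\de g_h .
\end{equation}
We write $y_I=y$ and $y_S=1-y$. Both are positive for $t>0$. A single agent who uses a control $\alpha(t)=(\alpha_I(t),\alpha_S(t))$ against this flow has the cost $g^\alpha$, obtained by replacing $H_h$ with $H_h^{\alpha_h}$ in \eqref{eqlimit}. His optimal cost $g^*$ is obtained by replacing $H_h$ with $\min_jH^j_h$. The functions $y,g,g^\alpha$ depend continuously on $\pi$, locally uniformly in time. For the stronger convergence in $L^1_{loc}$, also $g^*$ is continuous in $\pi$, and $g^\alpha$ in $\alpha$.

A random flow is called an {\it MFG solution} if almost surely, for almost all $t$ and all $j,h$,
\begin{equation}
\label{eqMFG}
H_h(\pi_t,y(t),\ga_t)\le H^j_h(\pi_t,y(t),\ga_t),\quad \text{where}\quad
\ga_t=\E\big[g_I(t)-g_S(t)\,\big|\,\pi|_{[0,t]}\big].
\end{equation}

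\begin{remark}
For a deterministic pure flow, \eqref{eqMFG} means $g=g^*$. This is the consistency condition of \cite{KM} at $\la=\infty$. In general, \eqref{eqMFG} says that the infected use only optimal strategies. Whenever their optimal strategy is unique, $\pi_t$ is a product measure, and \eqref{eqMFG} says the same of the susceptible. At the remaining times the definition is relaxed, in that it allows the two levels to be correlated by fast oscillations.
\end{remark}

The {\it empirical flow} of the finite game is
\[
\pi^N_t(a)=\frac{x_{a_II}}{y^N}\cdot\frac{x_{a_SS}}{1-y^N},
\]
where the factor of an empty level $h$ is read as $\1(a_h=1)$. The drift of $y^N$ is exactly $F(\pi^N,y^N)$, and its martingale part has variance $O(t/N)$. By Gronwall's lemma, $y^N$ is locally uniformly close, in probability, to the function $y$ determined by $\pi^N$. By compactness, $\pi^N$ always has limit points in distribution.

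A deterministic flow $\pi$ is called {\it attainable} if $\pi^N\to\pi$ in probability for some anonymous $\ep_N$-equilibria with $\ep_N\to0$.

\section{Limiting MFG problem}
\label{seclimit}

We say that strategy $1$ is {\it dominant} if $H^j_h(a,y,\ga)>H^1_h(a,y,\ga)$ for all $j\ne1$, all $h$, $a$, $y\in[0,1]$, and all $\ga$ such that
\begin{equation}
\label{eqgap}
\frac{w^1_I-w^1_S}{\de+q^1_++q^1_-+\max_i\be_{i1}}\le\ga\le\frac{w^1_I-w^1_S}{\de+q^1_++q^1_-}.
\end{equation}
This is an open condition. For $\be=0$ it reads
\[
\frac{w^j_I-w^1_I}{w^1_I-w^1_S}>\frac{q^j_+-q^1_+}{\de+q^1_++q^1_-},\qquad
\frac{w^j_S-w^1_S}{w^1_I-w^1_S}>\frac{q^1_--q^j_-}{\de+q^1_++q^1_-}.
\]
These inequalities, together with smallness of $\be$, are among the hypotheses of the turnpike theorem of \cite{KM}.

We shall also use the following property of a random flow:
\begin{equation}
\label{eqcoarse}
\E\sum_hy_h(0)g_h(0)\le\E\sum_hy_h(0)g^\alpha_h(0)\quad\text{for all deterministic step functions }\alpha .
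\end{equation}

\begin{prop}
\label{propcoarse}
(i) Every MFG solution satisfies \eqref{eqcoarse}. (ii) A deterministic pure flow satisfying \eqref{eqcoarse} is an MFG solution. (iii) If strategy $1$ is dominant, the constant flow $\hat u^1$ is an MFG solution, and no other random flow satisfies \eqref{eqcoarse}.
\end{prop}

\begin{proof}
Let $\varrho(t)$ be the distribution of the level of an agent who uses $\alpha$ against a given realization of the flow, with $\varrho_h(0)=y_h(0)$. Subtracting the equations for $g$ and $g^\alpha$, and solving the result with either of the two generators, we get
\begin{align}
\sum_hy_h(0)(g_h-g_h^\alpha)(0)
&=\int_0^\infty e^{-\de t}\sum_h\varrho_h\,(H_h-H_h^{\alpha_h})(\pi_t,y,g_I-g_S)\,dt \label{eqid1}\\
&=\int_0^\infty e^{-\de t}\sum_hy_h\,(H_h-H_h^{\alpha_h})(\pi_t,y,g^\alpha_I-g^\alpha_S)\,dt. \label{eqid2}
\end{align}
The integrand in \eqref{eqid1} is affine in $g_I-g_S$, with coefficients determined by the past of $\pi$. Taking expectations gives (i).

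For (ii), extend \eqref{eqcoarse} to measurable $\alpha$ by continuity, and take $\alpha$ optimal. As the flow is pure, each term of the integrand in \eqref{eqid2} is nonnegative. So these terms vanish, and $g=g^*$.

For (iii), take $\alpha=\hat u^1$. Then $\ga=g^\alpha_I-g^\alpha_S$ is the bounded solution of
\[
\dot\ga=(\de+q^1_++q^1_-+b(t))\ga-(w^1_I-w^1_S)
\]
with some $0\le b(t)\le\max_i\be_{i1}$, so it satisfies \eqref{eqgap}. Hence the flow $\hat u^1$ is a solution. For an arbitrary flow, the integrand in \eqref{eqid2} is positive unless $\pi_t=\hat u^1$.
\end{proof}

Returning to $N$ players, we say that a player {\it follows} $a(t)$ if at level $h$ his control is the unit mass at $a_h(t)$. A player in the state $jh$ is {\it off} if $j\ne a_h(t)$, and $\bar n$ denotes the number of such players.

\begin{prop}
\label{propLLN}
Let all players, except possibly one, follow a step flow $a$, and let $y,g,g^*$ correspond to $a$ with $y(0)=y^N(0)$. The following holds as $N,\la\to\infty$, uniformly in the initial state and in the policy of the exceptional player.

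On each interval $[0,T]$ a follower makes $O(1)$ jumps and is off for a time $O(1/\la)$ in the mean, and $y^N-y\to0$ uniformly in probability. A follower starting at level $h$ has the cost $g_h(0)+o(1)$. The exceptional player starting at level $h$ has a cost of at least $g^*_h(0)-o(1)$.
\end{prop}

\begin{proof}
A spell during which a follower is off can begin only at time $0$, at a change of $a$, at an error or at a change of level. So the number of spells in $[0,T]$ is dominated by a constant plus a Poisson variable with bounded mean. Spells end at a rate of at least $\la$, and each intended switch ends one. This gives the first two bounds. The drift of $y^N$ is $F(a,y^N)+O(\bar n/N)$, and Gronwall's lemma gives the convergence of $y^N$.

Now let $f=g$ or $f=g^*$. For any player, with the current state $jh$, the process $e^{-\de t}f_{h(t)}(t)+\int_0^te^{-\de s}w(X_s)ds$ has the drift
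\begin{equation}
\label{eqdynkin}
e^{-\de t}\big[\dot f_h+H^j_h(\pi^N_t,y^N,f_I-f_S)-\de f_h\big].
\end{equation}
Here $(\pi^N,y^N)$ can be replaced by $(a,y)$ with an error that is $o(1)$ in the mean. After this replacement, for $f=g$ the bracket is bounded and vanishes unless the player is off. For $f=g^*$ it is nonnegative. Integrating over time completes the proof.
\end{proof}

\section{HJB equation for $N$ players}
\label{secHJB}

Fix an anonymous profile. For a transition $e=(e^-\to e^+)$ let $r_e$ be its rate \eqref{eqrates} under this profile, and $r^u_e$ its rate under a control $u$. For a function $f$ of time and the past of $n$, let $f^e$ be the value that $f$ takes if $e$ occurs now, and put
\[
\Delta_ef=f^e-f,\qquad Lf=\dot f+\sum_en_{e^-}r_e\Delta_ef .
\]
The dot is the derivative between jumps. If nobody deviates, $f-\int Lf\,dt$ is a martingale.

Let $V(z)=V_t(z)$ be the optimal future cost of a player in $z$ when the others keep to the profile. We put $V(z)=0$ if $n_z=0$. This is a discounted Markov decision problem with bounded rates, whose state consists of $t$, $z$ and the past of $n$. Hence $V$ is the unique bounded solution of the HJB equation
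\begin{equation}
\label{eqHJB}
\begin{aligned}
& LV(z)-B(z)+\min_u\sum_{e^-=z}r^u_e\big(V^e(e^+)-V(z)\big)+w(z)=\de V(z),\qquad n_z\ge1,\\
& B(z)=\sum_{e^-=z}r_e\Delta_eV(z).
\end{aligned}
\end{equation}
The term $B$ removes the player himself from the sum in $L$. It measures his influence on the others and has no counterpart in the MFG.

Let $R(z)\ge0$ be the amount by which the sum in \eqref{eqHJB}, taken with the prescribed control, exceeds its minimum. The cost of a player who keeps to the profile is $V_0(X_0)+\E\int_0^\infty e^{-\de t}R(X_t)dt$. Averaging over the players, we see that in an $\ep$-equilibrium
\begin{equation}
\label{eqregret}
\E\int_0^\infty e^{-\de t}\sum_zx_zR(z)\,dt\le\ep .
\end{equation}

Let us first consider $1\le\la\le\sqrt N$. Fix $0<t_0<T$, write $\|f\|=\E\int_{t_0}^T|f|\,dt$, and set
\[
v^N_h=V(1h),\quad \ga^N=v^N_I-v^N_S,\quad A_h=\sum_jx_{jh}V(jh),\quad F_I=F,\quad F_S=-F.
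\]

\begin{prop}
\label{propenergy}
In any anonymous $\ep$-equilibrium with $1\le\la\le\sqrt N$ one has $\|LV(z)\|\le C$ and
\begin{align}
V(jh)&=v^N_h+O(\omega),\label{eqest1}\\
LV(jh)&\ge\de v^N_h-H^j_h(\pi^N,y^N,\ga^N)+O(\omega),\label{eqest2}\\
LA_h&=y^N_h\big(\de v^N_h-H_h(\pi^N,y^N,\ga^N)\big)+F_h(\pi^N,y^N)v^N_h+O(\omega).\label{eqest3}
\end{align}
Here $\omega=\ep+\la/\sqrt N+1/\la$, and $O(\omega)$ stands for a process of norm at most $C\omega$. The constant $C$ depends only on $t_0$, $T$ and the parameters.
\end{prop}

\begin{proof}
{\it Step 1: all states are populated.} The game can be driven by independent Poisson clocks. Each player has the following ones:
\begin{itemize}
\item for every $k$, a clock of rate $\eta$ that sets his strategy to $k$;
\item a clock of rate $\la$ at which his strategy is drawn from $u$;
\item for every $h$, a clock of rate $\min_{j,\pm}q^j_\pm$ that sets his level to $h$;
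\item a clock of constant rate that gives, by thinning, the other changes of level.
\end{itemize}
Whatever the policies are, he is in $jh$ at time $t$ if the last strategy clock to ring was the one setting $j$, and the last level clock was the one setting $h$. These events are independent for different players. For $t\ge t_0$ they have probability at least $2c_0/\la$, with some $c_0>0$. By Chernoff's bound, for each $t\ge t_0$,
\begin{equation}
\label{eqpop}
\min_zn_z(t)\ge c_0N/\la
\end{equation}
outside an event of probability at most $2d\exp(-c_0\sqrt N/4)$. All the processes below are $O(N^2)$, so this event contributes $O(1/N)$ to their norms. We therefore assume \eqref{eqpop} in all pointwise inequalities.

{\it Step 2: the energy estimate.} Adding a constant to $w$, we may assume $V\ge0$. Put
\[
\Gamma(z)=\sum_en_{e^-}r_e(\Delta_eV(z))^2 .
\]
All rates lie between a positive constant and $C\la$. By \eqref{eqpop} and the Cauchy--Schwarz inequality,
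\begin{equation}
\label{eqCS}
|B(z)|\le\Big(\frac{C\la}{n_z}\Gamma(z)\Big)^{1/2}\le\frac{C\la}{\sqrt N}\,\Gamma(z)^{1/2},\qquad
|\Delta_eV(z)|\le C\Big(\frac\la N\,\Gamma(z)\Big)^{1/2}
\end{equation}
for all $e$ and $z$. Bounding the minimum in \eqref{eqHJB} by its value for the control that keeps the current strategy, we get $LV(z)\ge-C-|B(z)|$. Since $V$ is bounded and nonnegative,
\[
L(V(z)^2)=2V(z)LV(z)+\Gamma(z)\ge\Gamma(z)-C\Gamma(z)^{1/2}-C\ge\tfrac12\Gamma(z)-C .
\]
The integral of the left side over $[t_0,T]$ has bounded expectation. Hence $\|\Gamma(z)\|\le C$, and \eqref{eqCS} gives
\begin{equation}
\label{eqsmall}
\|B(z)\|\le C\la/\sqrt N,\qquad\|\Delta_eV(z)\|\le C\sqrt{\la/N}.
\end{equation}
Both the norm of the negative part of $LV(z)$ and the expectation of $\int_{t_0}^TLV(z)dt$ are now bounded. Therefore $\|LV(z)\|\le C$.

{\it Step 3: the equations.} Using in \eqref{eqHJB} the unit mass at $k\ne j$ gives, for $e=(jh\to kh)$,
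\[
\la\big(V(jh)-V^e(kh)\big)\le LV(jh)+|B(jh)|+C .
\]
By \eqref{eqsmall}, the positive part of $V(jh)-V(kh)$ is thus $O(\omega)$. As $j$ and $k$ are arbitrary, \eqref{eqest1} follows. Using again the control that keeps the current strategy, now together with \eqref{eqsmall} and \eqref{eqest1}, we get \eqref{eqest2}.

Finally, $A_h$ is the average over the players of $\1(X\text{ is at level }h)V(X)$. For a player who keeps to the profile, $V(X)$ has the drift $(\de V-w+R)(X)$. Writing $e_j=(jh\to jh')$ and $e'_j=(jh'\to jh)$, we obtain
\[
LA_h=\sum_j\Big[x_{jh}(\de V-w+R)(jh)-x_{jh}r_{e_j}V^{e_j}(jh')+x_{jh'}r_{e'_j}V^{e'_j}(jh)\Big].
\]
By \eqref{eqregret}, \eqref{eqsmall} and \eqref{eqest1}, up to $O(\omega)$ we can drop $R$ and replace each value of $V$ by $v^N$ at the same level. The fluxes $\phi_h=\sum_jx_{jh}r_{e_j}$ satisfy
\[
\phi_{h'}-\phi_h=F_h,\qquad\sum_jx_{jh}w^j_h+\phi_h(v^N_{h'}-v^N_h)=y^N_hH_h .
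\]
This gives \eqref{eqest3}.
\end{proof}

Let us turn to large $\la/\sqrt N$, where we look for exact solutions of \eqref{eqHJB} with non-negligible $B$. We call a game a {\it filtering game} if
\begin{equation}
\label{eqfilter}
q^j_\pm=q_\pm,\quad\be_{ij}=\be_i,\quad w^j_S=c_j,\quad w^j_I=1+c_j,\qquad c_1=0,\quad c_j>0\ \ (j\ne1).
\end{equation}
The strategy of a player then affects only his fee and his contagiousness. The function $H^j_h-c_j$ does not depend on $j$, so strategy $1$ is dominant for all $\be_i$.

For $p=(y,v_S,v_I)$ and $\ga=v_I-v_S$, the vector field of \eqref{eqlimit} is
\[
f^a(p)=\big(F(a,y),\ \de v_S-H_S(a,y,\ga),\ \de v_I-H_I(a,y,\ga)\big).
\]
We write $\partial_h=\partial/\partial v_h$.

\begin{prop}
\label{propexact}
Fix a filtering game. Let $\Psi$ be a function on $[0,1]\times\R^2$ with a locally Lipschitz gradient, such that $\Psi\to\infty$ as $|v|\to\infty$. Suppose that at each zero of $\Psi$ one has $\nabla_v\Psi\ne0$, and there is a control $a$ with
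\begin{equation}
\label{eqinward}
\nabla\Psi\cdot f^a<0,\qquad\partial_{h'}\Psi\ne0\ \text{ for every $h$ such that }a_h\ne1 .
\end{equation}
Then there are $\zeta,C_*>0$ with the following property. Take any game whose parameters are within $\zeta$ of the given ones, any $N\ge C_*$ and $\la\ge C_*\sqrt N$, any initial state, and any $v$ with $\Psi(y^N(0),v)<0$. Then there is an anonymous perfect equilibrium in which the players starting at level $h$ have the cost $v_h+O(1/\la)$.
\end{prop}

\begin{proof}
Put $\mu=1/\la+1/N$. By taking $C_*$ large we can make $\mu$ and $N\mu^2$ as small as we wish. The constants below do not depend on $N$, $\la$ or small $\zeta$.

{\it Step 1: the profile.} The zero set of $\Psi$ is compact, and our conditions are open. A finite cover therefore provides $\vartheta,c_0>0$ and a Borel rule assigning to each $p_0$ within distance $\vartheta$ of this set a control $a$ and a level $h_*$ with the following property. On the ball $|p-p_0|\le\vartheta$ the function $\Phi(p)=\Psi(p)+|p-p_0|^2$ satisfies
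\begin{equation}
\label{eqchart}
\nabla\Phi\cdot f^a\le-c_0,\qquad|\partial_{h_*}\Phi|\ge c_0,\qquad|\partial_{h'}\Phi|\ge c_0\ \text{ if }a_h\ne1 .
\end{equation}
This can be arranged for all games close enough to the given one.

We define a process $v_t$, starting from $v$, as a function of the past of $n$, and put $p_t=(y^N(t),v_t)$. Time is divided into pauses and rounds, beginning with a pause. In a {\it pause} all players follow $a=\hat u^1$, and $v$ has no jumps. The pause ends as soon as $\Psi(p_t)\ge0$. The point $p_0$ reached then is within $1/N$ of a zero of $\Psi$. In the {\it round} that follows, all players follow the control $a$ assigned to $p_0$. The round ends as soon as $|p_t-p_0|\ge\vartheta$.

During a round the jump $\Delta_ev$ is defined by two linear equations. Let $\kappa=M\mu/\la$, and let $\mu_e=1/\la$ for switches and $\mu_e=\mu$ for changes of level. The constants $K$ and $M$ will be chosen below. The first equation is
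\begin{equation}
\label{eqjump1}
\nabla\Phi(p)\cdot\Delta_ep+\kappa\Delta_e\bar n=-K\mu_e^2,
\end{equation}
where $\bar n$ refers to the control of this round. If $e$ is a switch $jh\to kh$ and $a_h\ne1$, the second equation is
\begin{equation}
\label{eqjump2}
\la\Delta_ev_h=c_j-c_k+\1(k\ne a_h)-\1(j\ne a_h).
\end{equation}
For all other $e$ it is $\Delta_ev_{h_*'}=0$.

By \eqref{eqchart} these equations have a unique solution, which is Lipschitz in $p$. Once $(K+M)\mu\le1$, it satisfies $|\Delta_ep|\le C_0\mu_e$ with $C_0$ independent of $K$ and $M$. For switches at a level with $a_h=1$ we have the better bound
\begin{equation}
\label{eqfree}
|\Delta_ev|\le C(K+M)\mu/\la .
\end{equation}

It remains to define $v$ between jumps. Our candidate for the value function is $W(jh)=v_h+c_j/\la$. Its defect in \eqref{eqHJB}, with the prescribed control in place of the minimum, is
\[
\mathcal E(z)=LW(z)+\sum_{e^-=z}r_e\big(W^e(e^+)-W^e(z)\big)+w(z)-\de W(z).
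\]
Both in pauses and in rounds we require that $\mathcal E(jh)=0$ for $j=a_h$, $h=S,I$. This is an ordinary differential equation for $v$ with a Lipschitz right side. (The formulas above make sense also for transitions out of empty states.)

While $p$ stays in a bounded set, substituting the rates gives
\[
\mathcal E(jh)=Lv_h-\de v_h+H^j_h(\pi^N,y^N,v_I-v_S)-c_j+c_{a_h}+O(\mu).
\]
In the filtering game $H^j_h-c_j$ does not depend on $j$. Consequently
\begin{equation}
\label{eqdefect}
|\mathcal E(jh)|\le C(\zeta+\mu)\1(j\ne a_h),\qquad Lp=f^a(p)+O(\mu+\bar n/N).
\end{equation}

{\it Step 2: $v$ is bounded along every history.} In a round consider $Z=\Phi(p)+\kappa\bar n$. Let $K$ be $C_0^2$ times a Lipschitz constant of $\nabla\Phi$. By \eqref{eqjump1} and Taylor's formula, the jumps of $Z$ are nonpositive. Between jumps, again by \eqref{eqjump1},
\[
\dot Z=\nabla\Phi\cdot Lp+\kappa L\bar n+K\sum_en_{e^-}r_e\mu_e^2 .
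\]
Here $L\bar n\le-\la\bar n+CN$, the last sum is at most $\mu\bar n+CN\mu^2$, and $\bar n/N\le\mu\bar n$. By \eqref{eqchart} and \eqref{eqdefect},
\[
\dot Z\le-c_0+C\mu+(C+K-M)\mu\bar n+C(K+M)N\mu^2 .
\]
Take $M=C+K$. For large $C_*$ the process $Z$ then decreases, and its initial value is at most $C/N+MN\mu^2<\vartheta^2$. At the end of the round $\Psi(p)\le Z-\vartheta^2<0$, so a new pause can begin.

Thus $p$ never leaves a fixed bounded set. Along a history with locally finitely many jumps, $p$ has locally finite variation. Each completed round moves it by at least $\vartheta$, so rounds do not accumulate. The profile is therefore defined after every history.

{\it Step 3: the true costs.} By \eqref{eqdefect}, $Lp$ is bounded. In the first unit of time of a round each player makes $O(1)$ jumps in the mean, as in Proposition \ref{propLLN}. So the martingale part of $p$ over this period has variance $O(N\mu^2)$. By Doob's inequality there is $\tau_0>0$ such that each round lasts at least $\tau_0$ with conditional probability at least $1/2$. Hence, after any history, the expected discounted number of future changes of $a$ is bounded.

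The same is then true of the number of spells during which a given follower is off. Spells end at a rate of at least $\la$, so his expected discounted time off is $O(1/\la)$. Let $J(z)$ be the true future cost of a follower in $z$. By Dynkin's formula and \eqref{eqdefect}, after every history with $n_z\ge1$,
\begin{equation}
\label{eqJW}
|J_t(z)-W_t(z)|=\Big|\E_{t,z}\int_t^\infty e^{-\de(s-t)}\mathcal E(X_s)\,ds\Big|\le C(\zeta+\mu)/\la .
\end{equation}

{\it Step 4: optimality.} For a given level $h$ put $\ell_j=\1(j\ne a_h)$ if $a_h\ne1$, and $\ell_j=c_j$ if $a_h=1$. In both cases $\ell$ has a strict minimum at $a_h$. By \eqref{eqjump2}, \eqref{eqfree} and \eqref{eqJW}, for each switch $e=(jh\to kh)$, in a round or in a pause,
\[
\la\big(J^e(kh)-J(jh)\big)=\ell_k-\ell_j+O(\zeta+\mu).
\]
For small $\zeta+\mu$ the prescribed control therefore attains the minimum in \eqref{eqHJB} written for $J$. So $J$ is a bounded solution of \eqref{eqHJB}. This means that $J=V$ after every history, and the profile is a perfect equilibrium. Its costs are given by \eqref{eqJW}.
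\end{proof}

\section{Main results}
\label{secmain}

Recall that $\la_N\to\infty$ and that $\eta>0$ is fixed throughout.

\begin{theorem}
\label{thbelow}
Let $\la_N/\sqrt N\to0$ and $\ep_N\to0$. For arbitrary parameters and any anonymous $\ep_N$-equilibria, every limit point of $\pi^N$ is an MFG solution. A deterministic pure flow is attainable if and only if it is an MFG solution. If strategy $1$ is dominant, then $\pi^N\to\hat u^1$ in probability.
\end{theorem}

\begin{remark}
In the last case $y^N$ converges to the solution of $\dot y=F(\hat u^1,y)$, which tends to the stationary point $x^*$ of \cite{KM}. So below the threshold all anonymous equilibria follow the turnpike found there.
\end{remark}

\begin{proof}
The processes $v^N$ are bounded. By Proposition \ref{propenergy}, their conditional variations on each $[t_0,T]$, which do not exceed $\|Lv^N\|$, are bounded too. The theorem of Meyer and Zheng \cite{MZ} states that such a sequence has a subsequence converging in distribution, for the topology of convergence in measure, to a c\`adl\`ag process. Passing to a subsequence and using Skorokhod's representation, we may assume that almost surely $\pi^N\to\pi$ weakly, $y^N\to y$ locally uniformly, and $v^N\to v$ in $L^1_{loc}$.

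The right sides of \eqref{eqest2} and \eqref{eqest3} are affine in $\pi^N$, and their other arguments converge strongly. Hence their time integrals converge. By \eqref{eqest1}, along a further subsequence the differences $V(jh)-v^N_h$, $A_h-y^N_hv^N_h$ and $v^N-v$ tend to zero in the mean at almost every fixed time.

Integrate \eqref{eqest2} and \eqref{eqest3} between two such times $s<t$. Multiply by a bounded continuous nonnegative function of the restriction of $(\pi^N,v^N)$ to $[0,s]$, take expectations and pass to the limit. Let $\mathcal G_t$ be the right-continuous filtration generated by $(\pi,v)$. By right-continuity we find that for $t\ge t_0$
\begin{equation}
\label{eqsub}
v_h(t)+\int_{t_0}^t(H^j_h-\de v_h)\,ds
\end{equation}
is a submartingale, and
\[
y_h(t)v_h(t)+\int_{t_0}^t\big[y_h(H_h-\de v_h)-\dot y_hv_h\big]ds
\]
is a martingale. The functions $H$ are evaluated here at $(\pi_s,y,v_I-v_S)$. Since $y_h$ is adapted, Lipschitz and bounded away from zero, integration by parts shows that
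\begin{equation}
\label{eqmart}
v_h(t)+\int_{t_0}^t(H_h-\de v_h)\,ds
\end{equation}
is also a martingale.

The difference of \eqref{eqsub} and \eqref{eqmart} is a continuous submartingale of finite variation, so it is nondecreasing. As $t_0$ is arbitrary, for almost all $t>0$
\[
H_h(\pi_t,y,v_I-v_S)\le H^j_h(\pi_t,y,v_I-v_S).
\]
By \eqref{eqmart}, the bounded process $v$ solves the same linear equation as $g$ in \eqref{eqlimit}, up to a martingale. Variation of constants gives $v(t)=\E[g(t)|\mathcal G_t]$. The last inequality is affine in $v_I-v_S$, and conditioning it on the past of $\pi$ yields \eqref{eqMFG}.

The statement on dominance now follows from Proposition \ref{propcoarse}. It remains to attain a deterministic pure solution. Approximate it in $L^1_{loc}$ by step flows. Their differences $g(0)-g^*(0)$ tend to zero. By Proposition \ref{propLLN}, following such a step flow is an $\ep$-equilibrium with $\ep=\max_h(g_h-g^*_h)(0)+o(1)$. A diagonal choice completes the proof.
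\end{proof}

For a control $b$ let $m^b_h(y)$ be the optimal cost $g^*_h(0)$ against the constant flow $b$ started from $y$. It is continuous in $y$. We call strategy $1$ the {\it least protective} if
\begin{equation}
\label{equnprot}
q^1_+\le q^j_+,\qquad q^j_-\le q^1_-,\qquad\be_{ij}\le\be_{1j}\le\be_{11}\qquad\text{for all }i,j .
\end{equation}

\begin{theorem}
\label{thfolk}
Let $\la_N/\sqrt N\to\infty$. For arbitrary parameters, a deterministic flow is attainable if, for some control $b$,
\begin{equation}
\label{eqIR}
g_h(t)\le m^b_h(y(t))\qquad\text{for all }t\ge0,\ h\in\{S,I\}.
\end{equation}
If \eqref{equnprot} holds, a deterministic pure flow is attainable if and only if it satisfies \eqref{eqIR} with $b=\hat u^1$.
\end{theorem}

\begin{proof}
Fix $\theta>0$ and $T$ with $e^{-\de T}\le\theta$. Choose a step flow $a$ within distance $\theta$ of the given flow, whose $y$ and $g$ satisfy $g_h\le m^b_h(y)+\theta$ on $[0,T]$. In the proof of sufficiency, $y$ and $g$ refer to $a$.

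Let $\chi^l$ be the indicator that player $l$ is off. Let $D^l_t$ be the number of his jumps up to time $t$ that turn $\chi^l$ from $0$ to $1$, minus the number of those that turn it from $1$ to $0$. Whatever he does, $|D^l|$ is at most one plus the number of changes of $a$. If he follows $a$, the drift of $D^l$ is $-\la\chi^l+\varphi(t,X^l,x)$, where the bounded function $\varphi$ accounts for errors and changes of level. Put
\[
\Theta^l_t=\int_0^t\chi^l\,ds+\frac1\la\Big(D^l_t-\int_0^t\varphi(s,X^l_s,x_s)\,ds\Big),\qquad\Theta=\sum_l\Theta^l .
\]
The sum $\Theta$ is a function of the past of $n$. Let $\tau$ be the first time when $\Theta\ge\theta$. The profile is to follow $a$, but if $\tau\le T$, to follow $b$ forever after $\tau$. It is anonymous.

Let player $1$ use any policy, and put $\sigma=\min(\tau,T)$. Up to $\sigma$ the processes $\Theta^l$, $l\ne1$, are martingales without common jumps, hence orthogonal. By Proposition \ref{propLLN}, each has variance $O(\la^{-2})$. Moreover, $\Theta^1=\int\chi^1ds+O(1/\la)$. By Doob's inequality, uniformly in his policy,
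\begin{equation}
\label{eqtest}
\E\sup_{t\le\sigma}\Big|\Theta_t-\int_0^t\chi^1\,ds\Big|=O(\sqrt N/\la)\to0 .
\end{equation}

If he keeps to the profile, this gives $\P(\tau\le T)\to0$. Then $\pi^N\to a$, and his cost is $g_{h(0)}(0)+o(1)$. For an arbitrary policy we have $\Theta_\sigma\le\theta+1/\la$, so $\E\int_0^\sigma\chi^1ds\le\theta+o(1)$. By \eqref{eqdynkin},
\[
\E\Big[\int_0^\sigma e^{-\de t}w(X^1_t)\,dt+e^{-\de\sigma}g_{h(\sigma)}(\sigma)\Big]\ge g_{h(0)}(0)-C\theta-o(1),
\]
where $C$ depends only on the parameters. On $\{\tau\le T\}$ his cost after $\tau$ is at least $m^b_{h(\tau)}(y^N(\tau))-o(1)$ by Proposition \ref{propLLN}. This is at least $g_{h(\tau)}(\tau)-\theta$, up to an error that vanishes in the mean. On $\{\tau>T\}$ the remaining discounted cost and the term with $g$ are both $O(\theta)$. So the profile is a $(C\theta+o(1))$-equilibrium. Letting $\theta\to0$ slowly with $N$ proves sufficiency.

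Assume now \eqref{equnprot}, and write $m=m^{\hat u^1}$. Let a pure flow $a(t)$ be attainable, and suppose that $g_h(t_1)>m_h(y(t_1))$. By continuity we may take $t_1>0$. Weak convergence to a pure flow implies $\E\int_0^T(\bar n/N)\,dt\to0$ for each $T$. Choose a player uniformly at random. By \eqref{eqdynkin}, his expected cost after $t_1$ on the event that he is at level $h$ at time $t_1$ tends to $e^{-\de t_1}y_h(t_1)g_h(t_1)$.

Let $\hat y$ and $\hat g^*$ correspond to the flow $\hat u^1$ started from $y(t_1)$ at time $t_1$. On the above event let the player deviate, from $t_1$ on, to a step function that approximates in $L^1_{loc}$ the optimal control for $\hat g^*$. By \eqref{equnprot}, $F(\pi,y)\le F(\hat u^1,y)$ for all $\pi$. So, whatever the others do, $y^N\le\hat y+o(1)$, and the rate of infection in $jS$ is at most $q^j_-+\be_{1j}\hat y+o(1)$. Also $\hat g^*_I\ge\hat g^*_S$, because $\min_jw^j_I>\min_jw^j_S$.

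Hence \eqref{eqdynkin} with $f=\hat g^*$ bounds his future cost by $m_h(y(t_1))$ plus an arbitrarily small error. The average gain from this deviation stays bounded away from zero, which contradicts $\ep_N\to0$.
\end{proof}

We now pass to exact equilibria. Consider a filtering game \eqref{eqfilter} with
\begin{equation}
\label{eqexample}
d=3,\qquad\be_1=\be>0,\qquad\be_2=\be_3=0 .
\end{equation}
Strategy $2$ is a filter, and strategy $3$ is an overpriced one. Let $G^1(y)$ be the vector $g(0)$ for the MFG solution $\hat u^1$ started from $y$. Let $G^2$ be the same vector for the constant flow $[2(I),1(S)]$, in which the infected filter. It does not depend on $y$, and neither vector depends on $c_3$.

\begin{theorem}
\label{thexact}
(i) In the filtering game \eqref{eqexample} assume that $G^2_h<G^1_h(y)$ for all $h$ and $y\in[0,1]$, and that $c_3$ is large enough. Then for every $\theta>0$ there are a constant $C$ and a neighborhood of this game, in which strategy $1$ is dominant and the following holds. For $N\ge C$, $\la\ge C\sqrt N$, any initial state and any $\sigma\in[0,1]$, there is an anonymous perfect equilibrium in which the players starting at level $h$ have costs within $2\theta$ of $(1-\sigma)G^2_h+\sigma G^1_h(y^N(0))$.

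(ii) For every $\theta\in(0,1/2)$ there are a constant $C$ and a nonempty open set of games with $d=3$ such that, for all initial states, the MFG solution is unique and satisfies
\[
\de\int_0^\infty e^{-\de t}y(t)\,dt>1-\theta,
\]
while for $N\ge C$ and $\la\ge C\sqrt N$ some anonymous perfect equilibrium satisfies
\[
\de\,\E\int_0^\infty e^{-\de t}y^N(t)\,dt<\theta .
\]
\end{theorem}

\begin{remark}
As the proof shows, the hypothesis $G^2<G^1$ holds for any $\be>0$, however small, if $c_2$ and $\de$ are small enough. The equilibria of Theorems \ref{thfolk} and \ref{thexact} use the past of $n$. We do not claim that they can be chosen Markov, nor that Theorem \ref{thfolk} holds with exact equilibria for all parameters.
\end{remark}

\begin{proof}
(i) The rest point $x^*$ of $\dot y=F(\hat u^1,y)$ attracts $[0,1]$ exponentially, and the first two derivatives of $y(t)$ with respect to $y(0)$ are bounded in $t$. An agent starting at level $h$ is infected at time $t$ with probability
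\begin{equation}
\label{eqinfected}
y(t)+(\1(h=I)-y(0))\exp\Big\{-\int_0^t(q_++q_-+\be y(s))\,ds\Big\}.
\end{equation}
Hence $G^1\in C^2[0,1]$.

We may assume $4\theta\le\min_{h,y}(G^1_h(y)-G^2_h)$. Put $\iota=(1,1)$, $P=G^2+\theta\iota$, $Q(y)=G^1(y)-\theta\iota$, and
\[
\Psi(y,v)=\min_{0\le\sigma\le1}|v-P-\sigma(Q(y)-P)|^2-\rho^2 .
\]
The segment $[P,Q(y)]$ lies in $\{\Psi<0\}$. So it suffices to check the hypotheses of Proposition \ref{propexact} for small $\rho>0$.

The minimizing $\sigma$ is a locally Lipschitz function of $(y,v)$, hence so is $\nabla\Psi$. At a zero of $\Psi$ we have $v=P+\sigma(Q-P)+\rho\nu$, where $\nu$ is a unit vector and
\begin{equation}
\label{eqnormal}
\sigma=0\ \text{ if }\ \nu\cdot(Q-P)<0,\qquad\sigma=1\ \text{ if }\ \nu\cdot(Q-P)>0 .
\end{equation}
At such a point $\nabla_v\Psi=2\rho\nu$ and $\nabla\Psi\cdot f^a=2\rho(\nu\cdot b^a+O(\rho))$, where
\[
b^a_h=\de\bar v_h-H_h(a,y,\bar v_I-\bar v_S)-\sigma F(a,y)Q_h'(y),\qquad\bar v=P+\sigma(Q-P).
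\]
The triples $(y,\sigma,\nu)$ satisfying \eqref{eqnormal} form a compact set that does not depend on $\rho$. It is therefore enough to find, for each triple, a control $a$ with $\nu\cdot b^a<0$ such that $\nu_{h'}\ne0$ whenever $a_h\ne1$. There are three cases.

If $\nu\cdot\iota$ and $\nu\cdot(Q-P)$ are both positive, then $\sigma=1$. Take $a=\hat u^1$. Since $g(t)=G^1(y(t))$ solves \eqref{eqlimit}, we have $b^a=-\de\theta\iota$, as required.

If both are negative, then $\sigma=0$. For $\nu_S\ne0$ take $a=[2(I),1(S)]$, which gives $b^a=\de\theta\iota$. For $\nu_S=0$ we have $\nu_I=-1$, and we take $a=\hat u^1$, which gives $b^a_I=\de\theta+c_2>0$.

In the remaining case $\nu$ is orthogonal to a convex combination of $\iota$ and $Q-P$. The coordinates of this combination lie between two positive constants independent of $\theta$ and $c_3$. Hence, for some $h$, we have $\nu_h\ge\nu_0$ and $\nu_{h'}\le-\nu_0$ with a fixed $\nu_0>0$. Take $a_h=3$ and $a_{h'}=1$. Then $\nu\cdot b^a\le C-\nu_0c_3$ with $C$ independent of $\theta$ and $c_3$. This is negative for large $c_3$, and (i) is proved.

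(ii) By \eqref{eqinfected} and the same formula with $\be=0$, as $\de\to0$,
\[
\de G^1_h(y)\to x^*,\qquad\de G^2_h\to(1+c_2)\frac{q_-}{q_-+q_+}
\]
uniformly in $y$. Here $x^*>q_-/(q_-+q_+)$ and $x^*>1-q_+/\be$.

Take $q_+=c_2=1$, $q_-=\theta/4$, $\be=2/\theta$, then $\de$ small and $c_3$ large. We get $\de G^2_h<\theta/2$ and $\de G^1_h(y)>1-\theta/2$. In the filtering game the running cost is at least the indicator of being infected, with equality under $\hat u^1$. So both inequalities follow, with a margin, from (i) applied with $\sigma=0$ and a small tolerance. They persist in a sufficiently small neighborhood. The MFG solution is unique by Proposition \ref{propcoarse}.
\end{proof}

\begin{corollary}
\label{coriff}
For a sequence $\la_N\to\infty$ the following are equivalent.

(a) $\la_N=o(\sqrt N)$.

(b) For all $d$ and all parameters, every limit point of the empirical flows of anonymous $\ep_N$-equilibria with $\ep_N\to0$ is an MFG solution.

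(c) The same holds for anonymous perfect equilibria.

In (b) and (c) the equilibria may be given along any subsequence of $N$.
\end{corollary}

\begin{proof}
Theorem \ref{thbelow} shows that (a) implies (b), and (b) clearly implies (c).

Multiplying $\la$ and all the parameters, including $\eta$, by the same factor only changes the unit of time. So for any $c_0>0$ there are games for which Theorem \ref{thexact}(ii) applies whenever $N$ is large and $\la\ge c_0\sqrt N$. If (a) fails, this inequality holds along a subsequence for some $c_0$. The discounted average of $y$ is a continuous function of the flow. Hence the limit points of the resulting equilibria differ from the unique MFG solution, and (c) fails.
\end{proof}

Finally, let us drop anonymity and allow arbitrary profiles.

\begin{theorem}
\label{thnames}
(i) Let $\la_N=o(\log N)$ and $\ep_N\to0$. For arbitrary $\ep_N$-equilibria, every limit point of $\pi^N$ satisfies \eqref{eqcoarse}. In particular, every deterministic pure limit is an MFG solution, and $\pi^N\to\hat u^1$ if strategy $1$ is dominant.

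(ii) Let $\la_N/\log N\to\infty$. Every deterministic flow satisfying \eqref{eqIR} is the limit of $\pi^N$ for some $\ep_N$-equilibria with $\ep_N\to0$.
\end{theorem}

\begin{remark}
In the filtering games of Theorem \ref{thexact}(i) one has $m^{\hat u^1}=G^1$. So the flow $[2(I),1(S)]$ satisfies \eqref{eqIR} without being an MFG solution, and the two regimes do differ.
\end{remark}

\begin{proof}
(i) Fix a step function $\alpha$ and numbers $K,T$. Let player $l$ deviate on $[0,T]$ to the control that puts the weight $K/\la$ on $\alpha_h(t)$ and the rest on his current strategy. His new rates $r'_e$ form a generator $Q_t$ with entries $O(1+K)$. It depends only on $t$ and $x$, and is the same for all $l$.

Let $\Lambda^l_t$ be the density of the new law of the game with respect to the equilibrium law. It jumps only when player $l$ does, by the factor $r'_e/r_e$. Since $\sum_e(r'_e-r_e)^2/r_e\le C(\la+K^2)$, for $t\le T$ we have
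\[
\E(\Lambda^l_t)^2\le\exp\{CT(\la+K^2)\}=N^{o(1)} .
\]
Under the equilibrium law, the row vectors $\xi^l=(\Lambda^l\1(X^l=z))_z$ satisfy $d\xi^l=\xi^lQ_t\,dt+dM^l$. The martingales $M^l$ have no common jumps, and their second moments are $N^{o(1)}$. So their average tends to zero in $L^2$. By Gronwall's lemma, the average of the $\xi^l$ differs by $o(1)$ in $L^2$ from the solution of $\dot\varrho=\varrho Q_t$, $\varrho(0)=x(0)$.

The average over $l$ of the costs of the deviators is therefore
\[
\E\int_0^Te^{-\de t}\sum_z\varrho_z(t)w(z)\,dt+O(e^{-\de T})+o(1).
\]
A chain with the generator $Q_t$ is off with respect to $\alpha$ for a mean time $O(1/K)$ on $[0,T]$. Along a subsequence for which $\pi^N$ converges, the last expression thus equals the right side of \eqref{eqcoarse} up to $O(1/K)+O(e^{-\de T})+o(1)$. The average equilibrium cost tends to the left side. Letting $N$, then $K$, then $T$ tend to infinity gives \eqref{eqcoarse}. The remaining claims follow from Proposition \ref{propcoarse}.

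(ii) In the proof of Theorem \ref{thfolk}, let $\tau$ be instead the first time when $\int_0^t\chi^lds=\theta$ for some $l$. A deviator is then off for a time at most $\theta$ before $\tau$. So we only need to show that $\P(\tau\le T)\to0$ if everybody follows $a$.

Let $k_t$ be the number of intended switches of player $l$ up to time $t$. It has the intensity $\la\chi^l$, so $2^{-k_t}\exp\{\frac\la2\int_0^t\chi^lds\}$ is a martingale. By the proof of Proposition \ref{propLLN}, $\E\,2^{k_T}\le C$. The Cauchy--Schwarz inequality gives $\E\exp\{\frac\la4\int_0^T\chi^lds\}\le C$. Hence $\P(\tau\le T)\le CNe^{-\la\theta/4}\to0$.
\end{proof}

\end{document}
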